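# Tight Bounds for Demand Maximization in Confluent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a confluent flow, each node forwards everything it carries along one edge. Given a directed graph with $k$ sinks, unit node capacities and demands on the nodes, the *demand maximization* problem asks for a set of nodes of largest total demand that can be routed confluently. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta showed how to satisfy $1/6$, and later $1/3$, of the demand whenever a splittable flow can satisfy all of it.

We show that the approximability threshold of the problem is exactly 2. Our main result is the lower bound. For every $\varepsilon>0$, it is NP-hard to distinguish instances in which a confluent flow satisfies all the demand from instances in which none satisfies more than a $1/2+\varepsilon$ fraction. The number of sinks depends only on $\varepsilon$. The proof rests on an explicit network made of $k$ edge-disjoint paths, in which only $o(k)$ non-crossing paths can join sources to sinks of equal or higher index. The same network gives acyclic instances on which the tree-packing relaxation has integrality gap $2-\varepsilon$. We match the lower bound with a deterministic polynomial-time algorithm that satisfies at least half of the splittable optimum on every instance.

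## 1 Introduction

This paper determines how well one can approximate the largest demand that a *confluent flow* can carry in a directed network with uniform capacities. Confluence means that flows which meet at a node stay together from then on. It is the constraint imposed by a forwarding table with one next hop per destination, or by an evacuation plan with one sign per junction.

Chen et al. [2] studied two optimization problems for such flows. In the first, every demand must reach one of $k$ sinks and the congestion is minimized. If a splittable flow has congestion 1, they find a confluent flow of congestion $1+\ln k$, and they show that logarithmic growth is unavoidable. In the second, the congestion is held at 1 and the satisfied demand is maximized. Under the same hypothesis they satisfy $1/6$ of the total demand, and the journal version [3] raises this to $1/3$.

Our subject is the second problem. The usual bin packing example shows that no fraction above $1/2$ can be guaranteed in comparison with splittable flow: join $2k-1$ nodes of demand $k/(2k-1)$ to all $k$ sinks, so that each sink can take only one of them. This example says nothing about approximability, because its best confluent flow is also poor. A relaxation that packs whole trees detects the obstruction, and one might hope to beat the factor 2 by rounding such a relaxation. We show that no polynomial-time method does so unless P = NP, and that the factor 2 is attainable.

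### 1.1 Our results

Let $D$ denote the total demand.

- Our main result is that, in directed graphs with any sufficiently large fixed number $k$ of sinks, it is NP-hard to decide whether a confluent flow of congestion at most 1 can satisfy all of $D$, or at most
$$\left(\frac12+O\Big(\frac1{\sqrt{\ln\ln k}}\Big)\right)D$$
(Section 3.2). Hence no constant ratio below 2 is achievable unless P = NP.

In the hard instances, each source has demand slightly above $1/2$ and each sink has demand slightly below $1/2$. The perturbations order the terminals, and a source fits with its own sink and with every later one. The difficulty is that about half of all source-sink pairs are then compatible, so a misrouted source is quite likely to fit anyway. We need a network in which almost every large-scale rerouting goes in the wrong direction.

- We construct a union of $k$ edge-disjoint source-sink paths in which every non-crossing family of paths between compatible terminals has size $O(k/\sqrt{\ln\ln k})$ (Section 3.1).

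The construction has three further consequences. Unless P = NP, the directed skew disjoint paths problem has no constant-factor approximation, and maximum-throughput single-sink unsplittable flow has no $(2-\varepsilon)$-approximation in directed graphs with unit capacities (Section 3.2). Unconditionally, the tree-packing relaxation of demand maximization has integrality gap 2, even on acyclic graphs (Section 3.3).

Finally, we show that the lower bound cannot be raised.

- We give a deterministic polynomial-time 2-approximation for demand maximization on all instances. If some splittable flow of congestion at most 1 satisfies all the demands, the algorithm satisfies at least $D/2$ (Section 4).

The instances in our NP-hardness proof contain directed cycles. We do not determine the approximability threshold for acyclic or undirected graphs.

### 1.2 Related work

Approximation algorithms for confluent flows were introduced in [4]. For demand maximization with uniform capacities, the best previous ratio we know of is the factor 3 of [3]; see also the account in [9]. On the hardness side, a single copy of the gadget in [2] rules out ratios below $4/3$. We are not aware of an earlier hardness bound approaching 2.

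Shepherd and Vetta [9] prove much larger hardness factors when capacities vary. Their bounds are polynomial in general, and nearly logarithmic when no demand exceeds the smallest capacity. They use small differences between demands to encode priorities, an idea we borrow. In their networks, the capacities keep each demand out of the wrong regions. Here all capacities are equal, and the order is enforced only at the sinks.

Replacing the crossings of a network by instances of the directed two-paths problem [6] is a technique of Guruswami et al. [7], and it was applied to confluent flows in [2, 9]. The new part of our lower bound is the underlying network and its analysis. Marx and Wollan [8] studied disjoint paths with ordered terminals under the name *skew disjoint paths*, and proved the exact problem W[1]-hard.

Our algorithm takes node aggregation and cycle breaking from [2, 3]. Similar cycles appear in the unsplittable flow algorithm of [5]. In place of sink deactivation, we shift flow between two leaves of a tree, as in pipage rounding [1]. The ratio 2 comes from the rule for selecting demands and the potential function attached to it.

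## 2 Problem definitions

An instance consists of a directed graph $G=(V,E)$, a set of $k$ sinks, and non-negative rational demands $d(v)$ for $v\in V$. We write $d(A)=\sum_{v\in A}d(v)$ and $D=d(V)$.

A *solution* consists of node-disjoint arborescences $T_t$, one directed towards each sink $t$, and sets $A_t\subseteq V(T_t)$ with $d(A_t)\le1$. The nodes of $A_t$ are *satisfied*. Routing their demands along $T_t$ gives a confluent flow of congestion at most 1. As in [2], an unsatisfied node may relay flow, and the demand of a satisfied sink counts towards its congestion. The value of the solution is $\sum_t d(A_t)$, and OPT denotes the largest value.

We may assume that there are no loops and that no edge leaves a sink. We may also assume $d(v)\le 1$ for all $v$, since a larger demand can never be satisfied and can be reset to zero.

For a flow $f:E\to\mathbb R_+$, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total flow entering and leaving $v$. The *splittable optimum* $D^*$ is the maximum of $\sum_v\mu(v)$ over all $f$ and $\mu$ such that

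- $0\le\mu(v)\le d(v)$ and $\mathrm{in}(v)+\mu(v)\le1$ at every node, and
- $\mathrm{out}(v)=\mathrm{in}(v)+\mu(v)$ at every node other than a sink.

One maximum flow computation finds $D^*$. Clearly $\mathrm{OPT}\le D^*\le D$, and $D^*=D$ if a splittable flow of congestion at most 1 satisfies all the demands.

## 3 Lower bounds

We first construct the network and bound its non-crossing path families. We then replace its crossings by gadgets, obtaining the hardness result from one gadget and the integrality gap from another.

### 3.1 Crossing to non-crossing: an unbounded gap

A *wiring* is an acyclic directed graph that is the union of $k$ edge-disjoint paths, called *wires*. Wire $w$ runs from a source $s_w$ to a sink $t_w$ and has an integer *label* $p(w)$. Each node lies on one or two wires. A node on two wires is a *crossing*, and it must be interior to both.

A path from $s_w$ to $t_{w'}$ is *admissible* if $p(w)\ge p(w')$. A family of source-sink paths is *non-crossing* if its paths are edge-disjoint and, whenever two of them share a crossing, both change wires there. The wires themselves form $k$ edge-disjoint admissible paths.

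**Theorem 1.** *Let $h\ge3$ and $L=(2h)^{h+1}$. There is a wiring with $k$ wires, where $hL/2\le k\le hL$, and with labels in $(0,L)$, in which every non-crossing family of admissible paths has size at most*
$$\frac{9k}{\sqrt{\ln(h/2)}}.$$

The idea is as follows. There are $h$ levels of wires, with about the same number on each level. A path that ends on level $j$ acts as a wall against paths bound for higher levels. Those paths must therefore pass through regions in which no sink of level $j$ is used. To supply the next $g$ levels, such empty regions must be roughly $g$ scales larger than the scale of level $j$. Using a constant fraction of all the sinks would require empty regions of too many different sizes.

**Cells and cables.** Put $N=2h$, so that $L=N^{h+1}$. For $1\le i\le h+1$, an *$i$-cell* is an open interval $(bN^i,(b+1)N^i)\subseteq(0,L)$ with $b$ an integer. Any two cells are disjoint or nested. We write $|C|$ for the length of a cell $C$.

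For each *level* $i\in\{1,\dots,h\}$, consider every multiple $p$ of $N^i$ such that
$$[\,p,\ p+(i-1)N^i\,]\ \text{ is contained in an $(i+1)$-cell.}\tag{1}$$
For each such $p$, create a *cable* consisting of $N^i$ wires of level $i$ and label $p$. Every $(i+1)$-cell accounts for $N-i\ge N/2$ cables of level $i$. So every level has between $L/2$ and $L$ wires, and $hL/2\le k\le hL$.

**Gates and stages.** A wire of level $i$ and label $p$ passes through $i$ private nodes called *gates*, and then ends at its sink. The first gate is its source. The $j$th gate is its *$j$-gate*, and has *position* $p+(j-1)N^i$. The sink has the same position as the $i$-gate. Gates and sinks inherit the level of their wire.

The part of the wire from its $j$-gate to the next gate, or to the sink if $j=i$, belongs to *stage $j$*.

- For $j<i$, this part is *horizontal*. It *spans* the $i$-cell between the positions of its two gates.
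- For $j=i$, this part is *vertical*. Its position is that of the sink.

In each stage, a given cell is spanned by at most one cable.

**Crossings.** Fix a stage $j$. Order its vertical parts from left to right by increasing position, and its horizontal parts from top to bottom by increasing level. Break ties in a fixed way. A vertical part and a horizontal part share a crossing exactly when the position of the former lies in the cell spanned by the latter. The crossing receives the position of the vertical part. Horizontal parts visit their crossings from left to right, and vertical parts visit theirs from top to bottom. There are no other crossings.

The resulting graph is acyclic. The stage never decreases along a path, and within a stage every edge between crossings moves right or down. We record three properties.

- **(P1)** Positions never decrease along a directed path.
- **(P2)** A path from a source to a sink of level $i$ contains exactly one $j$-gate for each $j\le i$, and no other gates. This holds because the four edges at a crossing belong to the same stage.
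- **(P3)** Let $x$ be a multiple of $N^i$ and let $y\ge x$. For each $j$, the number of $j$-gates of level $i$ with positions in $(x,y]$ is at most $y-x$. The same bound holds for sinks of level $i$. Indeed, these positions are multiples of $N^i$, and each is used by at most one cable.

**Lemma 2 (Confinement).** *All positions on an admissible path to a sink of level $i$ lie in a single $(i+1)$-cell. Every gate on the path has level at most $i$.*

*Proof.* Let $p$ be the label of the sink's wire. The position of a source equals its label, so the path starts at a position at least $p$. It ends at position $p+(i-1)N^i$. The first claim follows from (P1) and (1). The position of a gate of level greater than $i$ is a multiple of $N^{i+1}$, and so lies in no $(i+1)$-cell. ∎

For the rest of this subsection, fix a non-crossing family $\mathcal P$ of admissible paths. Its paths are edge-disjoint, so each gate and each sink lies on at most one of them.

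**Lemma 3 (Walls).** *Let $j<i$, and let $K$ be a cable of level $i$ that spans $Q=(x,x+N^i)$ in stage $j$. Suppose that some path $W\in\mathcal P$ ends at a sink of level $j$ with position $y\in Q$. Then at most $y-x$ paths of $\mathcal P$ pass through the $j$-gates of $K$.*

*Proof.* The crossings of $K$ in stage $j$ form a rectangular grid $\Gamma$, directed rightwards and downwards. Its rows are the wires of $K$. Its columns are the vertical parts of stage $j$ with positions in $Q$. On each column the crossings with $K$ are consecutive, because $K$ is the only cable of level $i$ that the column meets.

We first show that $W$ traverses $\Gamma$ from top to bottom. By Lemma 2, $W$ stays in the $(j+1)$-cell containing $y$, which is a subset of $Q$, and its $j$-gate has level exactly $j$. From that gate onwards, every node of $W$ therefore lies on a column, either above $\Gamma$, in $\Gamma$, or below $\Gamma$. The gate is above and the sink is below.

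For a crossing, which of the three cases holds depends only on the level of its horizontal wire. A horizontal edge of $W$ in stage $j$ joins two crossings on the same wire, so it does not change the case. Hence $W$ enters $\Gamma$ by a vertical edge into the top row, and leaves by a vertical edge out of the bottom row. Say it leaves in the $c$th column from the left. By (P1) this column has position at most $y$, so (P3) gives $c\le y-x$.

Now let $P\in\mathcal P$ pass through a $j$-gate of $K$. Then $P\ne W$, and $P$ enters $\Gamma$ from the left. We claim that $P$ leaves through the bottom of one of the first $c$ columns.

View the portions of $P$ and $W$ in $\Gamma$ as lattice paths. Extend each to infinity in both directions by straight rays along its entering and leaving edges. The extended paths can meet only in $\Gamma$. Each has exactly one point on every diagonal $\{\text{row}+\text{column}=m\}$. Let $\Delta(m)$ be the column of $W$ minus the column of $P$ on that diagonal.

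For very negative $m$ we have $\Delta(m)>0$, and $\Delta$ changes by at most one in each step. Suppose that $\Delta(m-1)=1$ and $\Delta(m)=0$. Then the paths share a crossing, which $P$ enters horizontally and $W$ enters vertically. Both change wires there, so $\Delta(m+1)=1$. It follows that $\Delta$ is never negative.

If $P$ left $\Gamma$ on the right, or through a column beyond the $c$th, then $\Delta$ would eventually be negative. This proves the claim. Different paths leave by different edges, so there are at most $c$ such paths $P$. ∎

We next turn Lemma 3 into an inequality between densities. Let $X_j$ be the set of sinks of level $j$ at which paths of $\mathcal P$ end. We say that a sink or gate lies in a cell if its position does. A cell is *$j$-empty* if no sink of $X_j$ lies in it.

For a non-integer $z\in(0,L)$, let $C_r(z)$ be the $r$-cell containing $z$. For $1\le j\le h$, define
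$$a_j(z)=\frac{\text{number of sinks of $X_j$ in }C_{j+1}(z)}{N^{j+1}},$$
$$u_j(z)=\#\{\,r:\ j+1\le r\le h+1,\ C_r(z)\text{ is $j$-empty}\,\}.$$
Set $a_i=0$ for $i>h$. By (P3) we have $0\le a_j\le1$. Since cells are nested, for $j+1\le r\le h+1$ the cell $C_r(z)$ is $j$-empty exactly when $r\le j+u_j(z)$. In particular, $a_j(z)=0$ unless $u_j(z)=0$.

Every sink of level $j$ lies in a $(j+1)$-cell. So if $C$ is an $r$-cell with $r\ge j+1$, the number of sinks of $X_j$ in $C$ is $\int_C a_j$. All expectations below are over a uniformly random $z\in(0,L)$.

**Lemma 4 (Supply).** *For all $1\le j<h$ and all integers $g\ge1$,*
$$\mathbb E\Big[a_j\sum_{i=j+1}^{j+g}a_i\Big]\ \le\ 3+\mathbb E\big[u_j\,\mathbf 1\{u_j\le g\}\big].$$

*Proof.* The left side is constant for $g\ge h-j$, and the right side is non-decreasing in $g$. So we may assume $g\le h-j$.

Let $C$ be a $(j+g+1)$-cell. Consider the paths of $\mathcal P$ that end in $C$ at sinks of levels $j+1,\dots,j+g$. There are $\int_C\sum_{i=j+1}^{j+g}a_i$ of them. By (P2) and Lemma 2, each contains a $j$-gate that lies in $C$ and has level between $j$ and $j+g$. We count the paths according to the level $i$ of this gate.

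By (P3), the levels $i=j$ and $i=j+1$ contribute at most $|C|$ paths each.

Now let $j+2\le i\le j+g$. A cable of level $i$ whose $j$-gates lie in $C$ spans, in stage $j$, a cell $Q=(x,x+N^i)\subseteq C$. We claim that the number of paths through its $j$-gates is at most
$$N^{i-1}+\int_Q\mathbf 1\{C_{i-1}(z)\text{ is $j$-empty}\}\,dz.\tag{2}$$
If $Q$ is $j$-empty, the integral equals $N^i$, which is the number of these gates. Otherwise, let $y$ be the smallest position of a sink of $X_j$ in $Q$. The $(i-1)$-cells contained in $(x,y)$ are all $j$-empty, and their total length is at least $y-x-N^{i-1}$. So (2) follows from Lemma 3.

Different cables of level $i$ span different cells. The terms $N^{i-1}$ therefore add up to at most $|C|/N$ on each level, and to at most $|C|$ over all levels. The integrals in (2) add up to at most $\int_Cu_j$. Altogether,
$$\int_C\ \sum_{i=j+1}^{j+g}a_i\ \le\ \int_C(3+u_j).$$

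Sum this inequality over the $(j+g+1)$-cells that are not $j$-empty. Up to a finite set, their union is $\{z:u_j(z)\le g\}$. Since $a_j\le\mathbf 1\{u_j\le g\}$, dividing by $L$ gives the lemma. ∎

**Proof of Theorem 1:** We use the weights $1/(g(g+1))$, which satisfy
$$\sum_{g\ge m}\frac1{g(g+1)}=\frac1m\qquad(m\ge1).$$
Multiply the inequality of Lemma 4 by $1/(g(g+1))$ and sum over $g\ge1$. On the right, $u_j\mathbf 1\{u_j\le g\}$ contributes 1 when $u_j\ge1$ and 0 otherwise. Hence
$$\mathbb E\Big[\sum_{i>j}\frac{a_ja_i}{i-j}\Big]\le4.$$
Define
$$S=\sum_{j=1}^ha_j,\qquad R=\sum_{1\le j<i\le h}\frac{a_ja_i}{i-j}.$$
Then $\mathbb E[R]\le4h$, $S\le h$, and $|\mathcal P|=L\,\mathbb E[S]$.

We now bound $R$ from below at each point $z$. For $1\le g\le h$, split $\{1,\dots,h\}$ into at most $2h/g$ intervals of at most $g$ elements each. Applying the Cauchy–Schwarz inequality to the sums of the $a_j$ over these intervals, and using $a_j^2\le a_j$, gives
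$$\frac{gS^2}{2h}\ \le\ S+2\sum_{0<i-j\le g}a_ja_i.$$
Multiply by $1/(g(g+1))$ and sum over $1\le g\le h$. Since $\sum_{g=1}^h1/(g+1)\ge\ln(h/2)$, we obtain
$$\frac{S^2\ln(h/2)}{2h}\le S+2R.$$
The right side has expectation at most $9h$, so $\mathbb E[S]^2\le\mathbb E[S^2]\le18h^2/\ln(h/2)$. Finally $hL\le2k$, and therefore
$$|\mathcal P|=L\,\mathbb E[S]\le\frac{2\sqrt{18}\,k}{\sqrt{\ln(h/2)}}<\frac{9k}{\sqrt{\ln(h/2)}}.\qquad∎$$

### 3.2 Hardness of approximation

A *gadget* is a directed graph $F$ with four distinct terminals $x_1,y_1,x_2,y_2$. It is *linked* if it contains node-disjoint directed paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$. Fortune, Hopcroft and Wyllie [6] proved that deciding whether a gadget is linked is NP-complete.

**Theorem 5.** *There is a constant $c$ such that, for every sufficiently large fixed $k$, it is NP-hard to distinguish directed instances with $k$ sinks and $\mathrm{OPT}=D$ from those with*
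$$\mathrm{OPT}\le\Big(\frac12+\frac{c}{\sqrt{\ln\ln k}}\Big)D.$$
*In particular, for every $\varepsilon>0$ it is NP-hard to approximate demand maximization within a factor $2-\varepsilon$.*

Given a gadget $F$, we build an instance $G_h(F)$ from the wiring of Theorem 1 by replacing every crossing with a copy of $F$. One of the two wires enters the copy at $x_1$ and leaves from $y_1$. The other enters at $x_2$ and leaves from $y_2$. The sinks are the nodes $t_w$. The demands are
$$d(s_w)=\frac12+\frac{L-p(w)}{L^2},\qquad d(t_w)=1-d(s_w),$$
and zero elsewhere. Thus $D=k$, every source has demand greater than $1/2$, and every non-zero demand is within $1/L$ of $1/2$. Moreover,
$$d(s_w)+d(t_{w'})\le1\iff p(w)\ge p(w').\tag{3}$$
Write $\eta_h=9/\sqrt{\ln(h/2)}$. Admissibility of a source-sink path in $G_h(F)$ is defined by its ends, as before.

**Lemma 6.** *If $F$ is linked, then $G_h(F)$ has node-disjoint paths from $s_w$ to $t_w$ for all $w$, and $\mathrm{OPT}=k$. If $F$ is not linked, then $G_h(F)$ has at most $\eta_hk$ node-disjoint admissible paths, and*
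$$\mathrm{OPT}\le\Big(\frac12+\frac1L\Big)(1+\eta_h)k.$$

*Proof.* Suppose that $F$ is linked. Route every wire through its copies of $F$ along the two disjoint paths. This gives the required node-disjoint paths. Each carries demand exactly 1, so all the demand is satisfied.

Suppose that $F$ is not linked, and take any node-disjoint admissible paths in $G_h(F)$. Contracting the copies of $F$ turns them into edge-disjoint admissible paths in the wiring. If two of them share a crossing, they use both of its entering edges and both of its leaving edges. So either both stay on their wires or both change wires. The first case would make $F$ linked. The family is therefore non-crossing, and Theorem 1 bounds its size by $\eta_hk$.

Now consider a solution. Each tree satisfies at most one source, so it satisfies at most two nodes of non-zero demand. If it satisfies two, they are a source and the root, and by (3) the tree path between them is admissible. The trees are node-disjoint, so this happens in at most $\eta_hk$ of them. Hence at most $(1+\eta_h)k$ nodes of non-zero demand are satisfied, each of demand at most $1/2+1/L$. ∎

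**Proof of Theorem 5:** Given the number $k$ of sinks, let $h$ be the largest integer with $h(2h)^{h+1}\le k$. Then $\ln h=\Omega(\ln\ln k)$. Map a gadget $F$ to $G_h(F)$, and add isolated sinks of demand zero until there are exactly $k$ sinks. As $h$ is fixed, this takes polynomial time. By Lemma 6, $\mathrm{OPT}=D$ if $F$ is linked, and $\mathrm{OPT}\le(1/2+O(1/\sqrt{\ln h}))D$ otherwise. ∎

The reduction applies to two related problems. In *directed skew disjoint paths*, we are given terminals $s_1,\dots,s_k$ and $t_1,\dots,t_k$. We seek as many node-disjoint directed paths as possible, each from some $s_i$ to some $t_j$ with $i\le j$. In *maximum-throughput single-sink unsplittable flow*, we choose demands of largest total size and route each along one path to a common sink, subject to edge capacities.

**Corollary 7.** *Directed skew disjoint paths is NP-hard to approximate within any constant. For every $\varepsilon>0$, maximum-throughput single-sink unsplittable flow in directed graphs is NP-hard to approximate within $2-\varepsilon$, even when all capacities are 1 and all demands are at most 1.*

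*Proof.* For the first claim, number the wires of $G_h(F)$ in order of non-increasing label. Every permitted path is then admissible. By Lemma 6, the optimum is $k$ if $F$ is linked and at most $\eta_hk$ otherwise.

For the second claim, replace each node $v$ of $G_h(F)$ by an edge $(v^-,v^+)$, with the old incoming edges entering $v^-$ and the old outgoing edges leaving $v^+$. Place the demand $d(v)$ at $v^-$, join every $t_w^+$ to a new common sink, and give every edge capacity 1. If $F$ is linked, all the demands can be routed.

In any feasible routing, the routed sources use node-disjoint paths of $G_h(F)$, since their demands exceed $1/2$. A source routed through $t_w$ shares the edge $(t_w^-,t_w^+)$ with the demand of $t_w$, if that demand is routed. So when $F$ is not linked, the count in Lemma 6 applies unchanged. ∎

### 3.3 Fractional to integral trees: gap 2

A *configuration* is a pair $(T,A)$, where $T$ is an arborescence directed towards a sink, $A\subseteq V(T)$, and $d(A)\le1$. The *tree-packing relaxation* gives non-negative weights to configurations so that each node lies in trees of total weight at most 1. It maximizes the weighted sum of the values $d(A)$. This relaxation is exact on the bin packing example of Section 1.

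**Theorem 8.** *For every $\varepsilon>0$ there is an acyclic instance on which the tree-packing relaxation has value $D$, while $\mathrm{OPT}\le(1/2+\varepsilon)D$.*

*Proof.* Let $F$ consist of the four terminals, four nodes $v_{ab}$ with $a,b\in\{1,2\}$, and the paths
$$x_1\to v_{a1}\to v_{a2}\to y_1\quad(a=1,2),\qquad x_2\to v_{1b}\to v_{2b}\to y_2\quad(b=1,2).$$
This gadget is acyclic, and hence so is $G_h(F)$. Every path from $x_1$ to $y_1$ contains a full row of the array $(v_{ab})$, and every path from $x_2$ to $y_2$ contains a full column. So $F$ is not linked, and for large $h$ Lemma 6 gives the bound on OPT.

For each wire $w$ and each $a\in\{1,2\}$, take the path from $s_w$ to $t_w$ that follows $w$ and uses row $a$ or column $a$ in every copy of $F$ it meets. Give this path weight $1/2$, with $A=\{s_w,t_w\}$. Every node lies in paths of total weight 1, and the value is $k=D$. ∎

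A fractional packing of configurations yields a splittable solution of the same value. Theorem 9 below therefore shows that the integrality gap is exactly 2.

## 4 A 2-approximation algorithm

We start from an optimal splittable solution $(f,\mu)$ and grow the trees backwards from the sinks, contracting each tree into its root. Edges without flow are deleted as soon as they appear, as are non-sinks without edges. Parallel edges are merged. An edge $(v,t)$ of the current graph thus stands for at least one edge of $G$ from $v$ into $T_t$. Two invariants are maintained:

- **(I1)** Every remaining non-sink $v$ has $\mathrm{out}(v)=\mathrm{in}(v)+\mu(v)\le1$.
- **(I2)** Every sink $t$ has $\mathrm{in}(t)\le1$.

Each sink keeps a selected set $A$, its demand $\sigma=d(A)$, and a *rate* $\rho$. The rate is the value we assign to one unit of flow still entering that sink. Initially $A=\emptyset$ and $\rho=1/2$. When a node $v$ of demand $d=d(v)$ joins the tree, it is *offered* to the sink, which responds as follows.

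- **(a)** If $\rho=0$, nothing changes.
- **(b)** If $\rho>0$ and $\sigma+d\le1$, add $v$ to $A$. The new rate is $(\rho-d)/(1-d)$ if $d<\rho$, and 0 otherwise.
- **(c)** If $\rho>0$ and $\sigma+d>1$, replace $A$ by an inclusion-maximal subset of $A\cup\{v\}$ that contains $v$ and has demand at most 1. The new rate is 0.

Let $\widehat G$ denote the current graph together with a reversed copy of every edge that enters a sink. We call the edges of the current graph *ordinary*. A simple directed cycle of $\widehat G$ is *trivial* if it consists of one edge and its reversed copy.

**HALF$(G,d)$:** Compute $(f,\mu)$. For each sink $t$, set $T_t=\{t\}$ and offer $t$ to itself. While an edge remains, perform the first step that applies.

1. **Aggregation:** Suppose a non-sink $v$ has a single outgoing edge, and this edge enters a sink $t$. Attach $v$ to $T_t$ by a corresponding edge of $G$, contract $v$ into $t$, and offer $v$ to $t$.

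2. **Cycle breaking:** Suppose $\widehat G$ has a non-trivial simple directed cycle. Let $\theta$ be the least flow on an ordinary edge of the cycle. Subtract $\theta$ on its ordinary edges, and add $\theta$ on the edges whose reversed copies it uses.

3. **Shifting:** Find an undirected simple path that consists of edges entering sinks and joins two distinct sinks $t,t'$ of in-degree one. Name its ends so that $\rho_t\ge\rho_{t'}$. Starting from $t$, alternately add and subtract $\theta$ along the path, where $\theta$ is the least flow on an edge to be decreased.

Output the trees $T_t$ and the sets $A_t$.

**Theorem 9.** *On every instance, HALF runs in polynomial time and returns a solution of value at least $D^*/2\ge\mathrm{OPT}/2$.*

The analysis uses the potential
$$\Phi=\sum_t\big(\sigma_t+\rho_t\cdot\mathrm{in}(t)\big).$$
We begin with the effect of an offer, and then treat the three steps in turn.

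**Lemma 10 (Offers).** *Suppose that offering a node of demand $d$ changes $(\sigma,\rho)$ to $(\sigma',\rho')$. Then for all $w\le1$ and $m\le d$,*
$$\sigma'+\rho'(w-m)\ \ge\ \sigma+\rho w.$$

*Proof.* In all three cases $0\le\rho'\le\rho$. Hence
$$\rho w-\rho'(w-m)=(\rho-\rho')w+\rho'm\le\rho-(1-d)\rho',$$
and it suffices to show that
$$\sigma'-\sigma\ge\rho-(1-d)\rho'.\tag{4}$$
In case (a), both sides are zero. In case (b), the left side is $d$ and the right side is $\min(d,\rho)$.

Consider case (c). Since $\rho>0$, every earlier offer to this sink fell under case (b) and left the rate positive. Each such offer, of a node $u$, divided $1-\rho$ by $1-d(u)$. Therefore
$$1-\rho=\frac1{2\pi},\qquad\text{where }\ \pi=\prod_{u\in A}(1-d(u)).$$
The set $A$ is non-empty because $d\le1$. Let $x$ be the largest demand in $A$. Some member of $A$ is left out of the new set, so maximality gives $\sigma'>1-x$.

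Now take the numbers $2(1-x)$ and $\sigma+x$, together with $1-d(u)$ for every member $u$ of $A$ except one of demand $x$. These $|A|+1$ non-negative numbers have sum
$$2(1-x)+(\sigma+x)+(|A|-1)-(\sigma-x)=|A|+1.$$
By the inequality of arithmetic and geometric means, their product $2\pi(\sigma+x)$ is at most 1. Thus $\sigma+x\le1-\rho$, and so $\sigma'>1-x\ge\sigma+\rho$. As $\rho'=0$, this proves (4). ∎

**Lemma 11 (Aggregation).** *Step 1 preserves the invariants and does not decrease $\Phi$.*

*Proof.* The contraction changes $\mathrm{in}(t)$ by $\mathrm{in}(v)-\mathrm{out}(v)=-\mu(v)$. It leaves the flow totals at all other nodes unchanged. Apply Lemma 10 with $w$ equal to the old value of $\mathrm{in}(t)$, which is at most 1 by (I2), and with $m=\mu(v)$. ∎

**Lemma 12 (Cycle breaking).** *Step 2 preserves the invariants and leaves $\Phi$ unchanged.*

*Proof.* The cycle contains a non-sink, and it leaves each non-sink by an ordinary edge, so $\theta$ is defined. Being simple and non-trivial, it does not use both an edge and its reversed copy.

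At a sink, the cycle enters by an ordinary edge and leaves by a reversed one. The in-flow of the sink is therefore unchanged, and so is $\Phi$. If the cycle enters a non-sink $v$ by a reversed edge, then $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are unchanged. If it enters by an ordinary edge, both fall by $\theta$. ∎

**Lemma 13 (Shifting).** *If an edge remains and steps 1 and 2 do not apply, then the path required in step 3 exists. The step preserves the invariants and does not decrease $\Phi$.*

*Proof.* Ignore the isolated sinks. By (I1) and the definition of $\widehat G$, every other node has an outgoing edge in $\widehat G$. Among these nodes, choose a strongly connected component $Z$ that no edge of $\widehat G$ leaves. It has at least one edge. It contains all the edges leaving its non-sinks and, because of the reversed copies, all the edges entering its sinks.

Every edge of $Z$ lies on a simple directed cycle, and that cycle must be trivial. So every ordinary edge of $Z$ enters a sink. Viewed as undirected edges, the ordinary edges of $Z$ form a connected bipartite graph between non-sinks and sinks. This graph is a tree, since an undirected cycle would give a non-trivial directed cycle in $\widehat G$. No non-sink is a leaf, because step 1 does not apply. Any two leaves are therefore sinks of in-degree one, and the tree path between them is as required.

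The path has even length, so the shift raises $\mathrm{in}(t)$ by $\theta$ and lowers $\mathrm{in}(t')$ by $\theta$. All other in-flows and all out-flows are unchanged, which preserves (I1). The sink $t$ has a single incoming edge $(v,t)$. After the shift we thus have $\mathrm{in}(t)=f(v,t)\le\mathrm{out}(v)\le1$, which preserves (I2). Finally, $\Phi$ changes by $\theta(\rho_t-\rho_{t'})\ge0$. ∎

**Proof of Theorem 9:** The invariants hold at the start. Apply Lemma 10 to the initial offer at each sink $t$, with $w=\mathrm{in}(t)+\mu(t)\le1$ and $m=\mu(t)$. After these offers,
$$\Phi\ \ge\ \frac12\sum_t\big(\mathrm{in}(t)+\mu(t)\big)=\frac{D^*}2.$$
By Lemmas 11–13, some step applies as long as an edge remains, and $\Phi$ never decreases. When no edge remains, $\Phi=\sum_td(A_t)$. The trees are node-disjoint arborescences of $G$, and the rules for offers keep $A_t\subseteq V(T_t)$ and $d(A_t)\le1$. So the output is a solution of value at least $D^*/2$.

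Each step removes an edge, so there are at most $|E|$ steps. To find a non-trivial cycle, try each ordinary edge and search for a path from its head to its tail that avoids its reversed copy, if it has one. The proof of Lemma 13 shows how to find the path in step 3.

It remains to bound the sizes of the numbers. If $M$ is a common denominator of the demands, the initial flow can be chosen in multiples of $1/M$, and every step preserves this. Each positive rate equals $1-1/(2\pi)$, where $\pi$ is a product of at most $|V|$ factors $1-d(u)$. All numbers therefore have polynomial length. ∎
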